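# Universal Inductive Inference Machines for Regular Criteria of Success and, with Advice, for Arbitrary Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Osherson, Stob and Weinstein constructed an oracle machine that finds the truth value of a first-order sentence in the limit whenever any scientist can. We extend their theorem by letting the criterion of success vary. A problem consists of finitely many first-order theories, which may overlap and may use unobservable vocabulary. A criterion specifies the sequences of conjectures that are acceptable under each theory. We show that a single machine, given an oracle for the problem and automata for an ω-regular criterion, succeeds whenever any scientist does. For an arbitrary criterion, Borel or not, there is a universal machine with fixed advice, and we determine exactly which advice suffices. For each fixed criterion, solvability is semidecidable from the problem without advice, and always follows from finitely many axioms.

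## 1 Introduction

Call a scientist *universal* for a criterion of success if it meets the criterion on every problem on which some scientist, computable or not, meets it. Osherson, Stob & Weinstein (1989) proved that a machine can be universal in this sense. Their problems ask for the truth value of a first-order sentence in an unknown countable model of a theory. Their machine has an oracle for the theory, and their criterion is convergence to the right answer. Many other criteria are in use; see Kelly (1996) and Bazhenov et al. (2024).

The earlier universality results known to us concern particular criteria. Convergence in the limit is studied further by Osherson, Stob & Weinstein (1992) and Martin & Osherson (1998). For other criteria the closest result comes from model theory: a sentence that defines a $\boldsymbol\Sigma^0_n$ class of countable structures is equivalent to a first-order $\Sigma_n$ sentence (Keisler, 1965, with Vaught, 1974; see Harrison-Trainor & Kretschmer, 2023, and Andrews et al., 2024). A machine can search for that sentence, and so can handle the standard criteria that correspond to a single finite Borel level. Universality is not automatic. Bazhenov & San Mauro (2021) give two computable structures that can be told apart in the limit, but not by a computable scientist.

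Here the criterion is a variable. We assume that a problem has finitely many first-order hypotheses, and that success depends only on the sequence of conjectures and on which hypotheses are true. Section 2 makes this precise. Section 3 gives one machine that is universal for all ω-regular criteria, with the criterion as an input. Section 4 treats arbitrary criteria. There a universal machine may need advice, and the advice needed is exactly a list of solutions to the solvable members of an explicit sequence of test problems. Section 5 admits uncountable structures and the quantifier "there are uncountably many."

The method is to describe each problem by a finite *pattern*, without reference to any criterion. The pattern is an upper bound, since a machine can sort the data according to it after finding finitely many proofs. It is also a lower bound, since Nature can use all the freedom that it allows. So the scientist's prospects depend only on the pattern. For a regular criterion they are settled by a finite-state game.

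Several ingredients are borrowed. Patterns are a finite form of the terms and iterated labeled trees used to name Wadge degrees by Kihara & Montalbán (2019) and Selivanov (2019), and our families of sets follow the latter. Looking for such trees in an ordered Stone space is Selivanov's method of alternating trees (1991, 2012). Our category argument uses the technique of Vaught (1974), and the game in Section 4 is a game of Wadge (1983). The main work is to obtain matching bounds for hypotheses that may overlap, have unbounded quantifier complexity, and be only partly observable.

## 2 Paradigm

Fix a computable vocabulary $L$ with infinitely many constants and infinitely many relation and function symbols of each positive arity. Any countable vocabulary can be regarded as part of $L$. Identity is a logical symbol, the variables are $v_0,v_1,\dots$, and "countable" includes "finite."

Let BAS be the set of basic (atomic or negated atomic) $L$-formulas, and SEQ the set of finite sequences over BAS. Give $X=\mathrm{BAS}^\omega$ the product topology. The first $n$ entries of $e\in X$ form the sequence $e|n$.

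(1) DEFINITION: Let $V\subseteq L$, let $\mathcal A$ be a countable $V$-structure, and let $a$ map $\omega$ onto its domain. A sequence $e\in X$ is an *environment for $\mathcal A$ (via $a$)* if its range is the set of basic $V$-formulas true in $\mathcal A$ under $v_j\mapsto a(j)$. Such an $e$ is called a *$V$-environment*.

A $V$-environment determines its structure up to isomorphism, so we may speak of the $V$-sentences true in it.

(2) DEFINITION: A *$k$-problem* is a tuple $P=(V;T_1,\dots,T_k)$, where $V\subseteq L$ and each *hypothesis* $T_i$ is a set of $L$-sentences. An *$i$-environment of $P$* is an environment for the $V$-reduct of a countable model of $T_i$.

Thus $V$ is the observable vocabulary. The same sequence may be an $i$-environment for several $i$. As an oracle, $P$ is the join of $V,T_1,\dots,T_k$.

(3) DEFINITION: A *scientist* is a partial function $\Psi$ from SEQ to $\omega$. We write $\Psi[e]$ for the sequence $(\Psi(e|n))_{n\in\omega}$. A *$k$-criterion* is a tuple $C=(C_1,\dots,C_k)$ of subsets of $\omega^\omega$. We say that $\Psi$ *$C$-solves* $P$ if, for every $i$ and every $i$-environment $e$ of $P$, the sequence $\Psi[e]$ is defined and belongs to $C_i$. In that case $P$ is *$C$-solvable*.

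The criterion is *regular* if the $C_i$ are ω-regular subsets of $\Lambda^\omega$ for a finite nonempty $\Lambda\subseteq\omega$. It is then given to a machine as a list of Büchi automata.

(4) EXAMPLE: Let $T_1=T\cup\{\theta\}$ and $T_2=T\cup\{\neg\theta\}$. Let $C_i$ consist of the sequences over $\{1,2\}$ that converge to $i$. Then $C$-solving is detection in the sense of Osherson, Stob & Weinstein (1989). Replacing $C_2$ by the complement of $C_1$ gives their $t$-detection. Taking $V$ to be the vocabulary of $\theta$ gives the setting of their Theorem (52).

(5) EXAMPLE: Each of the following demands, made when hypothesis $i$ is true, defines a regular criterion.

(a) Converge to $i$ with at most $m_i$ changes of conjecture.

(b) Make $i$ the only conjecture issued infinitely often.

(c) Issue at most $m$ conjectures infinitely often, with $i$ among them.

(d) Maintain $r$ sequences of conjectures, at least $m$ of which converge to $i$.

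(e) Converge to some $j\ne i$, thereby eliminating a hypothesis.

Demands (c)–(e) can sometimes be met even when complete data leave several hypotheses open.

(6) EXAMPLE: Other criteria require rational degrees of confidence in the true hypothesis to tend to $1$, or correct conjectures to have limiting frequency $1$. Definition (3) also permits sets $C_i$ that are not Borel.

## 3 A universal scientist for regular criteria

(7) THEOREM: There is an oracle machine $M$ with the following property. For every $k$, every regular $k$-criterion $C$, and every $C$-solvable $k$-problem $P$, the scientist $\sigma\mapsto M^P(C,\sigma)$ $C$-solves $P$.

By Example (4), Theorems (8) and (52) of Osherson, Stob & Weinstein (1989) are instances in which $C$ is one fixed criterion. We derive Theorem (7) from three lemmas, whose statements require some definitions.

(8) DEFINITION: A *label* is a subset of $\{1,\dots,k\}$. A *pattern* is a finite term built from labels with two binary operations, $\sqcup$ and $\triangleright$.

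We identify a pattern with its syntax tree and write $u0,u1$ for the children of a node $u$. The root has *level* $1$. The left child of a $\triangleright$-node has level one greater than its parent. Every other child has the level of its parent and is called *guarded*.

Read $s\sqcup t$ as "either $s$ or $t$," and $s\triangleright t$ as "$s$, unless there is evidence for $t$."

(9) DEFINITION: Let $G$ be a set of guarded nodes of a pattern $t$. Then $G$ *reaches* the root. If $G$ reaches a $\triangleright$-node $u$, it reaches $u1$ when $u1\in G$, and $u0$ otherwise. If $G$ reaches a $\sqcup$-node and contains exactly one of its children, it reaches that child. No other nodes are reached.

A *$t$-family* on a subspace $Y\subseteq X$ assigns to each guarded node $u$, of level $n$ say, a relatively $\boldsymbol\Sigma^0_n$ set $U_u\subseteq Y$. It is required that $\{u:e\in U_u\}$ reach a leaf for every $e\in Y$. This leaf is denoted $\ell(e)$.

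Fix a problem $P=(V;T_1,\dots,T_k)$. In the rest of this section, formulas are $V$-formulas unless they belong to a hypothesis. The prefix classes $\Sigma_n$ and $\Pi_n$ are taken up to logical equivalence, with $\Sigma_0=\Pi_0$ the quantifier-free formulas.

(10) DEFINITION: For $n\geq1$, a sentence $\chi$ *has form $t$ at level $n$* in the following cases.

(a) $t$ is a label $I$, and $T_i\models\neg\chi$ for every $i\notin I$.

(b) $t=t_0\sqcup t_1$, and there are $\Sigma_n$ sentences $\varphi_0,\varphi_1$ such that $\chi\models\varphi_0\vee\varphi_1$ and each $\chi\wedge\varphi_j$ has form $t_j$ at level $n$.

(c) $t=t_0\triangleright t_1$, and there is a $\Sigma_n$ sentence $\varphi$ such that $\chi\wedge\neg\varphi$ has form $t_0$ at level $n+1$ and $\chi\wedge\varphi$ has form $t_1$ at level $n$.

The problem $P$ *has form $t$* if $\top$ has form $t$ at level $1$. The sentences chosen at the nodes of $t$ constitute a *certificate*.

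For instance, if $\theta$ in Example (4) is an existential $V$-sentence, the problem has form $\{2\}\triangleright\{1\}$. A certificate is verified by finitely many first-order proofs, so certificates can be enumerated uniformly from $P$. By induction on $t$, if $\chi$ has form $t$ at level $n$, so does every sentence that implies $\chi$.

Let $S$ be the compact Stone space of complete satisfiable $V$-theories. For $q\in S$ put
$$\lambda(q)=\{i: q\cup T_i\text{ is satisfiable}\}.$$
For $n\geq 1$, $p\in S\cup\{\emptyset\}$ and $q\in S$, write $p\le_n q$ if every $\Sigma_n$ sentence of $p$ belongs to $q$. For $p,q\in S$, write $p\equiv_n q$ if $p\le_n q\le_n p$. On $S$, the relation $\le_{n+1}$ implies $\equiv_n$.

(11) DEFINITION: Sets $R_n(p)$ of patterns are defined by recursion on patterns.

(a) A label $I$ is in $R_n(p)$ iff $I\subseteq\lambda(q)$ for some $q\ge_n p$.

(b) $s\sqcup t\in R_n(p)$ iff $s,t\in R_n(p)$.

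(c) $s\triangleright t\in R_n(p)$ iff there is $q\ge_n p$ with $s\in R_{n+1}(q)$ and $t\in R_n(q)$.

A pattern *occurs in $P$* if it belongs to $R_1(\emptyset)$.

(12) LEMMA: From a certificate that $P$ has form $t$ one can compute, for each guarded node $u$ of level $n$, an index of an effectively $\Sigma^0_n$ set $U_u\subseteq X$. These sets restrict to a $t$-family on the $V$-environments, and the label of $\ell(e)$ contains $i$ whenever $e$ is an $i$-environment.

(13) LEMMA: Every problem $P$ has form $t$ for some $t$ that occurs in $P$.

(14) LEMMA: Suppose that $t$ occurs in $P$. Then there are countable $V$-structures $\mathcal A_\ell$, indexed by the leaves of $t$, such that:

(a) for each $i$ in the label of $\ell$, the structure $\mathcal A_\ell$ expands to a model of $T_i$;

(b) for every $t$-family on $X$, some $e\in X$ is an environment for $\mathcal A_{\ell(e)}$.

We also use two facts about automata. Every ω-regular set is a Boolean combination of $\boldsymbol\Sigma^0_2$ sets (McNaughton, 1966). If two players alternately choose letters from finite alphabets and the winning condition is ω-regular, then one of them has a finite-state winning strategy; the winner and the strategy can be computed from an automaton for the condition (Büchi & Landweber, 1969).

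PROOF OF THEOREM (7) FROM LEMMAS (12)–(14): Call a node of $t$ *terminal* if it is a leaf of level at most $2$, or a node of level $3$ whose parent has level $2$. Every branch has exactly one terminal node. Label each terminal node with the union of the labels of the leaves at or below it. Which terminal node a set $G$ reaches, if any, depends only on the members of $G$ of level at most $2$.

Define a game $\Gamma(t,C)$. In each round, Scientist plays a letter of $\Lambda$, and then Nature plays a set of guarded nodes of level at most $2$. Let $y$ be Scientist's sequence. Let $G$ consist of the guarded nodes of level $1$ played at least once and those of level $2$ played only finitely often. Nature wins iff $G$ reaches a terminal node whose label contains some $i$ with $y\notin C_i$. This condition is ω-regular, effectively in $t$ and $C$.

The machine $M$ searches, independently of $\sigma$, for a certificate that $P$ has a form $t$ for which Scientist wins $\Gamma(t,C)$. It then follows a finite-state winning strategy. It computes Nature's move in round $n$ from $e|(n+1)$, using the sets of Lemma (12), as follows.

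- A node $u$ of level $1$ is played if $n$ steps of computation on the available data verify that $e\in U_u$.
- For a node $u$ of level $2$, write $U_u=\{e:\exists x\forall z\,Q(e,x,z)\}$ with $Q$ computable, and keep a counter $c$, initially $0$. If $n$ steps of computation on the available data find $z$ with $\neg Q(e,c,z)$, play $u$ and increase $c$ by one.

Scientist's move in round $n$ depends only on $e|n$, as required. The resulting set $G$ consists of the guarded nodes $u$ of level at most $2$ with $e\in U_u$. If $e$ is an $i$-environment, $G$ therefore reaches a terminal node whose label contains $i$. Since Scientist wins, $y\in C_i$. So $M$ $C$-solves $P$ if its search halts.

Now suppose that $\Psi$ $C$-solves $P$. We may assume that $\Psi$ is total with values in $\Lambda$. Take $t$ from Lemma (13). To see that the search halts, it suffices to show that Nature has no winning strategy in $\Gamma(t,C)$.

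Suppose it has one. For each $e\in X$, let the strategy respond to $\Psi[e]$. Its moves depend continuously on $e$, and the resulting set $G_e$ reaches a terminal node $w(e)$. Let $i(e)$ be the least member of the label of $w(e)$ such that $\Psi[e]\notin C_{i(e)}$. Let $f(e)$ be the leftmost leaf at or below $w(e)$ whose label contains $i(e)$. For guarded $u$ put
$$U_u=\begin{cases}\{e:u\in G_e\}&\text{if $u$ has level $1$ or $2$,}\\ \{e:f(e)\text{ is at or below }u\}&\text{otherwise.}\end{cases}$$
At levels $1$ and $2$ these sets are $\boldsymbol\Sigma^0_1$ and $\boldsymbol\Sigma^0_2$, respectively. The others are Boolean combinations of these and of the sets $\{e:\Psi[e]\in C_i\}$, so they are $\boldsymbol\Sigma^0_3$.

We have thus defined a $t$-family on $X$, and $\ell(e)=f(e)$ for all $e$. By Lemma (14), some $e$ is an environment for $\mathcal A_{f(e)}$, and hence an $i(e)$-environment. But $\Psi[e]\notin C_{i(e)}$, a contradiction. ■

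It remains to prove the three lemmas.

PROOF OF LEMMA (12): Let $\varphi$ be a $\Sigma_n$ sentence, and find a prenex form that witnesses this. Replace quantification over elements by quantification over indices of variables. On $V$-environments, the truth of a quantifier-free formula has both a $\Sigma^0_1$ and a $\Pi^0_1$ definition, because exactly one of each atomic formula and its negation appears. Using the definition that matches the innermost quantifier gives an effectively $\Sigma^0_n$ set $[\varphi]$. A $V$-environment belongs to $[\varphi]$ iff $\varphi$ is true in it.

At a $\triangleright$-node $u$ with chosen sentence $\varphi$, put $U_{u1}=[\varphi]$. At a $\sqcup$-node $u$ of level $n$, write $[\varphi_j]=\{e:\exists x\,Q_j(e,x)\}$, where $Q_j$ is $\Pi^0_{n-1}$ (computable if $n=1$). Assign each point of the union to the side with the smaller least witness, with ties going to side $0$. This gives disjoint $\Sigma^0_n$ sets $U_{uj}\subseteq[\varphi_j]$ with the same union.

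By induction down the tree, a $V$-environment that reaches a node satisfies the sentence $\chi$ attached to that node by Definition (10). By (10)b it cannot stop at a $\sqcup$-node. By (10)a the leaf it reaches has the stated property. ■

The proof of Lemma (13) uses two further lemmas. Say that $s$ is a *simplification* of $t$ if it results from $t$ by repeatedly replacing a subterm $t_0\sqcup t_1$ or $t_0\triangleright t_1$ with $t_0$ or $t_1$. A *lower set* is a set of patterns closed under simplification.

For fixed $k$, the tree theorem of Kruskal (1960) implies that in every infinite sequence of patterns, some term is a simplification of a later one. Hence there is no infinite strictly decreasing sequence of lower sets. Moreover, the complement of a lower set has finitely many minimal members, so every lower set is decidable.

(15) LEMMA:

(a) If $p\le_n q$ then $R_n(q)\subseteq R_n(p)$. Also $R_{n+1}(p)\subseteq R_n(p)$.

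(b) $R_n(p)$ is a lower set that contains the empty label and is closed under $\sqcup$.

(c) For each $t$ and $n$, the set $\{p\in S:t\in R_n(p)\}$ is closed.

PROOF: Part (a) follows by induction on patterns, since $\le_n$ is transitive and contains $\le_{n+1}$.

In (b) only closure under a single replacement needs proof, and we use induction on patterns. A replacement below the root is covered by the induction hypothesis. One at a root $\sqcup$ is covered by (11)b. If $q$ witnesses $s\triangleright t\in R_n(p)$, then $s,t\in R_n(q)\subseteq R_n(p)$ by (a).

For (c), note that $\le_n$ is closed in the compact space $S\times S$. So if $B$ is closed, so is $\{p:\exists q\in B\ (p\le_n q)\}$. The set $\{q:i\in\lambda(q)\}$ is closed, since it consists of the theories containing all $V$-consequences of $T_i$. Now use induction on $t$. ■

The next lemma is a standard application of alternating chains of models (compare Chang & Keisler, 1990, Section 3.1).

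(16) LEMMA: For $n\ge1$, every $\equiv_n$-class in $S$ has a member $r$ such that $r\le_{n+1}q$ for all $q$ in the class.

PROOF: Let $q_0,\dots,q_{m-1}$ belong to the class. The $\Sigma_{n-1}\cup\Pi_{n-1}$ diagram of a model of any one of them is consistent with each of the others. So there is a chain $\mathcal B_0\subseteq\mathcal B_1\subseteq\cdots$ with $\mathcal B_j\models q_{j\bmod m}$ whose inclusions preserve $\Sigma_{n-1}$ and $\Pi_{n-1}$ formulas. The inclusions into the union preserve these formulas as well. Hence the union satisfies every $\Pi_{n+1}$ sentence that holds in infinitely many $\mathcal B_j$.

By compactness, some $r\in S$ contains every $\Pi_{n+1}$ sentence that belongs to any member of the class. Then $r\le_{n+1}q$ for every $q$ in the class, and in particular $r$ belongs to the class. ■

PROOF OF LEMMA (13): We begin with a *covering principle*. Let $B\subseteq S$ be closed, and let $D$ be a set of patterns that contains the empty label and is closed under $\sqcup$. Suppose each $q\in B$ contains a $\Sigma_n$ sentence with a form in $D$ at level $n$. Then a single such sentence belongs to all $q\in B$. Indeed, finitely many of the sentences cover $B$, and if $\varphi_0,\varphi_1$ have forms $t_0,t_1$, then $\varphi_0\vee\varphi_1$ has form $t_0\sqcup t_1$. For empty $B$, use $\bot$.

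For $p\in S$, call $(n,p)$ *good* if some $\Sigma_n$ sentence in $p$ has a form in $R_n(p)$ at level $n$, and *bad* otherwise. It suffices to show that all pairs are good, for the covering principle then applies with $n=1$, $B=S$ and $D=R_1(\emptyset)$.

Suppose not. Let $D$ be minimal under inclusion among the sets $R_n(p)$ with $(n,p)$ bad. Such a set exists by (15)b and Kruskal's theorem.

*Step 1: If $(n,p)$ is bad and $R_n(p)=D$, then $(n+1,q)$ is bad for some $q\ge_n p$.*

Assume that all these pairs are good. Put
$$B=\{q\ge_n p: D\subseteq R_n(q)\}.$$
By Lemma (15), $B$ is a nonempty closed union of $\equiv_n$-classes, and $R_n(q)=D$ for $q\in B$. By compactness, every $\le_n$-chain in $B$ has an upper bound in $B$. So $B$ has a $\le_n$-maximal member $r$. By Lemma (16) we may take $r$ to be $\le_{n+1}$-least in its $\equiv_n$-class.

We claim that $R_{n+1}(q)\subseteq R_{n+1}(r)$ for every $q\in B$. Let $s\in R_{n+1}(q)$. For each $t\in D$ we have $s\triangleright t\in R_n(q)=R_n(r)$. So the closed set
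$$F_t=\{q'\ge_n r: s\in R_{n+1}(q')\text{ and }t\in R_n(q')\}$$
is nonempty. Since $F_t\cap F_{t'}=F_{t\sqcup t'}$, some $q'$ belongs to $F_t$ for all $t\in D$. Then $q'\in B$, so $q'\equiv_n r$ by maximality, and therefore $r\le_{n+1}q'$. Thus $s\in R_{n+1}(r)$, which proves the claim.

By the claim, our assumption and the covering principle, there is a sentence $\chi$ that belongs to all members of $B$ and has a form $s\in R_{n+1}(r)$ at level $n+1$.

If $q\ge_n p$ and $\chi\notin q$, then $R_n(q)\subsetneq D$, so $(n,q)$ is good by minimality. These $q$ form a closed set. By the covering principle, they all contain a single $\Sigma_n$ sentence $\varphi$ with a form $t\in D$ at level $n$.

Every $q\ge_n p$ now contains $\chi\vee\varphi$. By compactness, some $\Sigma_n$ sentence $\psi\in p$ implies $\chi\vee\varphi$. Hence $\psi$ has form $s\triangleright t$ at level $n$. Moreover, $r$ witnesses $s\triangleright t\in R_n(p)$. So $(n,p)$ is good, a contradiction.

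*Step 2: Passage to the limit.*

The theory $q$ found in Step 1 satisfies $R_{n+1}(q)\subseteq D$, so equality holds by minimality. Step 1 can therefore be repeated. We obtain
$$p_n\le_n p_{n+1}\le_{n+1}p_{n+2}\le_{n+2}\cdots$$
with every $(j,p_j)$ bad. A $\Sigma_j$ sentence in $p_j$ belongs to all later theories. So the sentences that belong to almost all $p_j$ form a theory $p_\infty\in S$, and $p_j\le_j p_\infty$ for all $j$.

By compactness, some $\chi\in p_\infty$ is refuted by every $T_i$ with $i\notin\lambda(p_\infty)$. This sentence has form $\lambda(p_\infty)$ at every level. For large $j$ it is a $\Sigma_j$ sentence in $p_j$, and $\lambda(p_\infty)\in R_j(p_j)$. So $(j,p_j)$ is good, a contradiction. ■

For Lemma (14) we first choose theories for the leaves, and then choose models of those theories.

(17) LEMMA: Suppose that $t$ occurs in $P$. Then there are theories $p_\ell\in S$, indexed by the leaves of $t$, such that:

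(a) the label of $\ell$ is contained in $\lambda(p_\ell)$;

(b) for every $t$-family on a subspace $Y$, every $m\geq1$ and every $\Sigma_m$ sentence $\xi$, the set $Y_\xi=\{e\in Y:\xi\in p_{\ell(e)}\}$ is $\boldsymbol\Sigma^0_m$ in $Y$.

PROOF: We prove this by induction on $t$ for all $t\in R_n(p)$, where either $p\in S$, or $p=\emptyset$ and $n=1$. Levels are shifted so that the root has level $n$, and we require in addition that $p_\ell\ge_n p$. This requirement makes $Y_\xi$ empty or equal to $Y$ when $m<n$. So only $m\ge n$ needs attention.

For a label, use (11)a. Otherwise let $Y_0,Y_1$ be the sets of points that reach the two children of the root. They partition $Y$ and carry families for the two subpatterns.

If $t=t_0\sqcup t_1$, use the theories supplied for $t_0,t_1\in R_n(p)$. Both $Y_j$ are $\boldsymbol\Sigma^0_n$ in $Y$, and $Y_\xi\cap Y_j$ is $\boldsymbol\Sigma^0_m$ in $Y_j$. This gives (b).

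If $t=t_0\triangleright t_1$ with witness $q$, use the theories supplied for $t_0\in R_{n+1}(q)$ and $t_1\in R_n(q)$. All of them are $\ge_n q$. The set $Y_1$ is $\boldsymbol\Sigma^0_n$ in $Y$. For $m>n$ both $Y_j$ are $\boldsymbol\Sigma^0_m$, and we argue as before. Let $m=n$. If $\xi\in q$, then $Y_\xi=Y$. If not, the $\Sigma_{n+1}$ sentence $\neg\xi$ belongs to all the theories chosen for $t_0$. Then $Y_\xi$ is a relatively $\boldsymbol\Sigma^0_n$ subset of $Y_1$, and hence of $Y$. ■

A *tuple* will mean a structure together with a finite, possibly empty, sequence of its elements. It is extended by appending elements of the same structure. For tuples of equal length, $\alpha\le_n\beta$ means that every $\Sigma_n$ formula true of $\alpha$ is true of $\beta$, and $\alpha\equiv_n\beta$ means that this holds in both directions.

(18) LEMMA: Let $K\subseteq S$ be countable. There are countable structures $\mathcal A_p\models p$, for $p\in K$, such that:

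(a) $\mathcal A_p$ expands to a model of $T_i$ for each $i\in\lambda(p)$;

(b) for tuples from these structures and $n\ge1$, if $\alpha\le_n\beta$ and $\alpha'$ extends $\alpha$, then some extension $\beta'$ of $\beta$ satisfies $\alpha'\equiv_{n-1}\beta'$.

PROOF: Give each $T_i$ its own copy of $L\setminus V$. Since $p$ is a complete theory in the common vocabulary, Robinson's joint consistency theorem provides a countable model of $p$ together with all the renamed $T_i$ for $i\in\lambda(p)$. Start with these models.

Consider $n,\alpha,\beta,\alpha'$ as in (b). Take any finite conjunction of $\Sigma_{n-1}$ and $\Pi_{n-1}$ formulas true of $\alpha'$, and quantify its new variables existentially. The result is a $\Sigma_n$ formula true of $\alpha$, and hence of $\beta$. So the conditions on $\beta'$ are finitely satisfiable in the structure of $\beta$.

There are countably many such instances. Realize them all in countable elementary extensions of the expanded models. Repeat this $\omega$ times, take unions, and pass to $V$-reducts. ■

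Fix such structures. A *condition in $\mathcal A_p$* is a pair $(\sigma,\alpha)$, where $\alpha$ is a tuple from $\mathcal A_p$, of length $m$ say, and $\sigma$ is a finite sequence of basic $V$-formulas in $v_0,\dots,v_{m-1}$ true of $\alpha$. A condition is extended by extending its components.

Let $E(\sigma,\alpha)$ be the set of pairs $(a,e)$ such that $a$ extends $\alpha$, $e$ extends $\sigma$, and $e$ is an environment for $\mathcal A_p$ via $a$. This is a nonempty $G_\delta$ subset of $|\mathcal A_p|^\omega\times X$, and hence a Polish space. The sets $E(\sigma',\alpha')$ given by extensions of the condition form a basis for it.

The condition *forces* a Borel set $U\subseteq X$ if $e\in U$ for comeager many $(a,e)\in E(\sigma,\alpha)$. Forcing persists under extension, and no condition forces two disjoint sets. If a condition does not force the complement of a countable union of Borel sets, some extension forces one of those sets. This holds because a nonmeager Borel set is comeager in some basic open set (Kechris, 1995, Section 8).

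(19) LEMMA: Let $n\geq 1$, let $U$ be $\boldsymbol\Sigma^0_n$, and let $p\le_n q$ in $K$. If some condition in $\mathcal A_p$ forces $U$, so does some condition in $\mathcal A_q$.

PROOF: For this proof, let $\boldsymbol\Pi^0_0$ consist of the cylinders $\{e:\tau\subseteq e\}$. Then for $m\ge1$, each $\boldsymbol\Sigma^0_m$ set is a countable union of $\boldsymbol\Pi^0_{m-1}$ sets. We first show by induction on $m$ that if $\alpha\equiv_m\beta$ and $(\sigma,\alpha)$ forces a $\boldsymbol\Pi^0_m$ set $W$, then so does $(\sigma,\beta)$.

A condition forces the cylinder of $\tau$ iff $\tau\subseteq\sigma$, since any formula $v_j=v_j$ can come next. This settles $m=0$. Let $m>0$, and suppose that $(\sigma,\beta)$ does not force $W$. Some extension $(\sigma',\beta')$ then forces a $\boldsymbol\Pi^0_{m-1}$ set $W'$ disjoint from $W$. By (18)b, $\alpha$ has an extension $\alpha'\equiv_{m-1}\beta'$. The condition $(\sigma',\alpha')$ forces $W'$ by the induction hypothesis. It also forces $W$, which is impossible.

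Now extend the given condition in $\mathcal A_p$ to a condition $(\sigma,\alpha)$ that forces a $\boldsymbol\Pi^0_{n-1}$ subset of $U$. Applying (18)b to the empty tuples gives $\beta\equiv_{n-1}\alpha$ in $\mathcal A_q$. Then $(\sigma,\beta)$ forces $U$. ■

PROOF OF LEMMA (14): Let $H$ be the finite set of theories $p_\ell$ from Lemma (17). Form $K$ by adding, for each $p\in H$ and $n\ge1$, a $\le_{n+1}$-least member of the $\equiv_n$-class of $p$. Apply Lemma (18), and put $\mathcal A_\ell=\mathcal A_{p_\ell}$. This gives (a).

For (b), fix a $t$-family on $X$ and put $F(e)=p_{\ell(e)}$. For $p\in H$ let
$$U(n,p)=\{e:p\le_n F(e)\}.$$
Since $H$ is finite, there is a $\Sigma_n$ sentence of $p$ that belongs to exactly those members of $H$ that are $\ge_n p$. So $U(n,p)$ is $\boldsymbol\Sigma^0_n$ by (17)b. Call $p\in H$ *$n$-attained* if some condition in $\mathcal A_p$ forces $U(n,p)$. We show that for every $n\geq1$ some theory is $n$-attained.

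For $n=1$, let $e_0$ be the constant sequence with value $v_0=v_0$, and let $p=F(e_0)$. The open set $U(1,p)$ contains the cylinder of some $e_0|j$. Together with any one-element tuple from $\mathcal A_p$, this sequence is a condition forcing $U(1,p)$.

For the induction step, let $p$ be $\le_n$-maximal among the $n$-attained theories. Let $r\in K$ be $\le_{n+1}$-least in its $\equiv_n$-class. By Lemma (19), a condition in $\mathcal A_r$ forces $U(n,p)$. Extend it to force $F^{-1}(q)$ for some $q\in H$. Then $r\equiv_n p\le_n q$, and the extended condition forces both $U(n,q)$ and $U(n+1,q)$.

By Lemma (19), $q$ is $n$-attained. Hence $q\equiv_n p$ by maximality, and so $r\le_{n+1}q$. By Lemma (19) again, $q$ is $(n+1)$-attained.

Finally, take $n$ so large that $\le_n$ is equality on $H$, and let $p$ be $n$-attained. Some condition in $\mathcal A_p$ forces $U(n,p)=F^{-1}(p)$. So some environment $e$ for $\mathcal A_p$ satisfies $p_{\ell(e)}=p$. ■

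Theorem (7) is now proved. If each $C_i$ is invariant under finite changes within $\Lambda^\omega$, the scientist can be made total: it outputs a fixed letter on $\sigma$ unless the search halts within $\mathit{length}(\sigma)$ steps. This recovers Theorem (10) of Osherson, Stob & Weinstein (1989) as well. The proof also characterizes solvability.

(20) COROLLARY: Let $C$ be regular. Then $P$ is $C$-solvable iff it has a form $t$ for which Scientist wins $\Gamma(t,C)$.

## 4 Arbitrary criteria

Some criteria have no universal machine without advice. For example, if $k=1$ and $C_1=\{z\}$, any solution to the problem $(\emptyset;\emptyset)$ computes $z$. The following problems determine how much advice a criterion requires.

(21) DEFINITION: Let $t$ be a pattern. For each guarded node $u$, of level $n$ say, take a separate $n$-ary relation symbol $B_u$ and put
$$\gamma_u=\exists x_1\forall x_2\exists x_3\cdots B_u(x_1,\dots,x_n).$$
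The *test problem* $P_t$ has the symbols $B_u$ as its observable vocabulary. Its $i$th hypothesis is a single Boolean combination of the $\gamma_u$, stating that $\{u:\gamma_u\text{ holds}\}$ reaches a leaf whose label contains $i$.

Each $P_t$ is a finite object computable from $t$, and does not depend on a criterion.

(22) THEOREM: Let $C$ be any $k$-criterion.

(a) There are a set $Z\subseteq\omega$ and an oracle machine $M$ such that $M^{P\oplus Z}$ $C$-solves every $C$-solvable $k$-problem $P$.

(b) A set $Z$ admits such a machine iff there is a partial $Z$-computable function $(t,\sigma)\mapsto\Psi_t(\sigma)$ such that $\Psi_t$ $C$-solves $P_t$ whenever $P_t$ is $C$-solvable.

(c) There is an oracle machine, depending on $C$ but using no advice, that halts with oracle $P$ iff $P$ is $C$-solvable.

(d) If $(V;T_1,\dots,T_k)$ is $C$-solvable, so is $(V';T_1',\dots,T_k')$ for some finite sets $V'\subseteq V$ and $T_i'\subseteq T_i$.

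The theorem follows from two lemmas.

(23) LEMMA: From a certificate that $P$ has form $t$ one can compute an index of a total computable map $g:\mathrm{SEQ}\to\mathrm{SEQ}$ such that, whenever $\Psi$ $C$-solves $P_t$, the scientist $\Psi\circ g$ $C$-solves $P$.

(24) LEMMA: If $t$ occurs in a $C$-solvable problem, then $P_t$ is $C$-solvable.

PROOF OF THEOREM (22) FROM LEMMAS (23) AND (24): Let $W$ be the set of patterns that occur in at least one $C$-solvable $k$-problem. By (15)b it is a lower set. It is therefore decidable, however complicated $C$ may be.

If $P$ is $C$-solvable, it has a form in $W$ by Lemma (13). Conversely, if $P$ has a form $t\in W$, then $P_t$ is $C$-solvable by Lemma (24), and so is $P$ by Lemma (23). The search for a certificate that $P$ has a form in $W$ thus proves (c). A certificate uses finitely many observable symbols and is verified from finitely many axioms, which proves (d).

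Suppose that the scientists $\Psi_t$ are as in (b). A universal machine carries out the same search, finds $t\in W$, and runs $\Psi_t\circ g$. Conversely, a universal machine $M$ yields $\Psi_t=M^{P_t\oplus Z}$. This proves (b). For (a), choose a total solution to each $C$-solvable test problem, and let $Z$ code this countable family. ■

PROOF OF LEMMA (23): Put the sets of Lemma (12) in the normal form
$$e\in U_u\iff\exists x_1\forall x_2\exists x_3\cdots B_u^e(x_1,\dots,x_n),$$
where the relations $B_u^e$ are uniformly decidable from $e$. They define a structure $\mathcal B_e$ on $\omega$, and $\mathcal B_e\models\gamma_u$ iff $e\in U_u$. If $e$ is an $i$-environment of $P$, then $\mathcal B_e$ satisfies the $i$th hypothesis of $P_t$.

Enumerate from $e$ the basic formulas true in $\mathcal B_e$ under $v_j\mapsto j$. On receiving the $m$th datum, run this enumeration for $m$ steps, using only $e|m$. Output the first formula found that has not yet been output, or $v_0=v_0$ if there is none.

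This defines a computable map $g$ that preserves length and initial segments, and that turns $e$ into an environment for $\mathcal B_e$. Hence $(\Psi\circ g)[e]\in C_i$ for every $i$-environment $e$ of $P$. ■

PROOF OF LEMMA (24): Let $t$ occur in $P$, let $\Psi$ $C$-solve $P$, and take the structures $\mathcal A_\ell$ of Lemma (14). Let $Y$ be the set of environments in the vocabulary of $P_t$ for which $\{u:\gamma_u\text{ holds}\}$ reaches a leaf. The sentences $\gamma_u$ define a $t$-family on $Y$.

Consider the following game. In round $n$, player I chooses $y(n)\in\mathrm{BAS}$, and then player II chooses $e(n)\in\mathrm{BAS}$. Player II wins iff $y\notin Y$ or $e$ is an environment for $\mathcal A_{\ell(y)}$.

The set $Y$ is Borel. So is the set of environments for a given countable structure, because by Scott's theorem the structure is characterized among countable structures by a sentence of $L_{\omega_1\omega}$. The winning condition is therefore Borel; it does not involve $C$. Games on a countable alphabet with Borel winning conditions are determined (Martin, 1975).

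A winning strategy for player I would give a continuous map $h:X\to Y$ such that no $e$ is an environment for $\mathcal A_{\ell(h(e))}$. Pulling the $t$-family back along $h$ would then contradict (14)b.

So player II has a winning strategy. It defines a map $g$ on SEQ that preserves length and initial segments. By (14)a, this map turns every $i$-environment of $P_t$ into an $i$-environment of $P$. Thus $\Psi\circ g$ $C$-solves $P_t$. ■

## 5 Uncountable structures

Osherson, Stob & Weinstein (1989, Section 4) treat a structure of arbitrary size by showing the scientist a countable elementary substructure. With that convention our machines also handle a stronger logic.

Let $L(Q)$ be first-order logic with the quantifier "there are uncountably many." Keisler (1970) proved that its valid sentences are recursively enumerable, and that a countable set of its sentences is satisfiable if every finite subset is.

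A *$Q$-problem* is defined as in (2), except that its hypotheses are sets of $L(Q)$-sentences. Its $i$-environments are the environments for countable first-order elementary substructures of $V$-reducts of models of $T_i$. The models may have any cardinality.

(25) THEOREM: Theorem (7) and Theorem (22)a hold for $Q$-problems.

PROOF: Let $T_i^*$ be the set of first-order $V$-consequences of $T_i$. Every elementary substructure of the $V$-reduct of a model of $T_i$ satisfies $T_i^*$.

Conversely, let $\mathcal A$ be a countable $V$-structure satisfying $T_i^*$, and write its elementary diagram with new constants. Each finite part of the diagram is satisfiable together with $T_i$, since otherwise the negation of its existential closure would belong to $T_i^*$. By Keisler's compactness theorem, $\mathcal A$ embeds elementarily into the $V$-reduct of a model of $T_i$.

So the $Q$-problem has the same $i$-environments as the first-order problem $(V;T_1^*,\dots,T_k^*)$. By Keisler's two results, the sets $T_i^*$ can be enumerated uniformly from the $Q$-problem. This suffices, because the machines of Sections 3 and 4 consult a problem only to enumerate $V$ and the $V$-consequences of its hypotheses. ■

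This is consistent with Theorem (53) of Osherson, Stob & Weinstein (1989). That theorem assumes the Löwenheim–Skolem property, which $L(Q)$ lacks.
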